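# Optimal continuous denoisers for the recovery of low-dimensional models, and why they are not projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-play methods recover an element of a low-dimensional model $\Sigma$ from linear measurements by alternating a gradient step and a denoiser. Traonmilin, Aujol and Guennec asked which algorithm is optimal for a given model, and proposed to view learned denoisers as projections onto $\Sigma$ with a small restricted Lipschitz constant. Learned denoisers are continuous, and we determine what continuous maps can achieve.

For every closed model and every bounded family of operators, one geometric constant gives the optimal linear rate at standard step sizes, up to a universal factor in the exponent. A continuous denoiser attains this rate. We deduce the exact restricted isometry threshold of each model. It is always at least $1/3$, and it tends to $1/\sqrt2$ for sparse vectors. Below $1/3$, an explicit denoiser with Lipschitz constant arbitrarily close to one recovers any model at a dimension-free rate.

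Continuous *projections* are far weaker. For $k$-sparse vectors and rank-$k$ matrices, their optimal restricted Lipschitz constant is exactly $\sqrt{k+1}$. With a continuous thresholding rule or a continuous symmetric projection, uniform sparse recovery needs $\Omega(\min(N,k^2))$ measurements, whichever restricted isometry matrix is used.

## 1. Introduction

We observe
$$y=A\hat x, \tag{1}$$
where $A$ is a real $m\times N$ matrix. The unknown $\hat x$ lies in a closed model set $\Sigma\subset\mathbb R^N$ with at least two points. Examples are sparse vectors, low-rank matrices and sets of images. Plug-and-play methods [3] solve (1) with a denoiser that is trained once and then used for many operators $A$.

Traonmilin, Aujol and Guennec [1] analyse these methods together with iterative hard thresholding. They model the denoiser as a map $P$ into $\Sigma$ with the *restricted Lipschitz property*
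$$\|P(z)-x\|\le\beta\|z-x\|\qquad(z\in\mathbb R^N,\ x\in\Sigma). \tag{2}$$
They prove the linear rate $\delta\beta$, where $\delta$ is a restricted isometry constant. The orthogonal projection has $\beta\le2$, and hard thresholding has $\beta\le(1+\sqrt5)/2$. They leave open whether this guarantee is tight, what is optimal in larger classes of algorithms, and whether a projection with small $\beta$ can be learned.

The orthogonal projection onto a non-convex closed set is discontinuous, whereas usual neural networks are continuous. This leads to our question:

> *Given a model $\Sigma$, what is the best recovery guarantee that a denoiser can give, and how much of it survives when the denoiser must be continuous?*

### 1.1. Generalized projected gradient descent with a denoiser

A *denoiser* is any map $D:\mathbb R^N\to\mathbb R^N$. It is a *projection* if it takes its values in $\Sigma$. We study the iterations
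$$u_{n+1}=D\big(u_n-\mu A^T(Au_n-y)\big). \tag{3}$$
For a projection, this is the generalized projected gradient descent (GPGD) of [1], read after the projection step. The methods of *averaged directions* of [1] are
$$u_{n+1}=u_n-\mu A^T(Au_n-y)-g(u_n). \tag{4}$$
Both are *one-step methods*, that is, of the form $u_{n+1}=T(u_n,A^T(Au_n-y))$ for some map $T$.

### 1.2. A notion of optimal denoiser

Fix a family $\mathcal A$ of operators. The maps $D,g,T$ and the step $\mu>0$ may depend on $\Sigma$ and $\mathcal A$, but not on the member of $\mathcal A$ that produced the data. The case $\mathcal A=\{A\}$ covers methods designed for one operator.

A method *recovers $\Sigma$ uniformly* from $A$ if $u_n\to\hat x$ for all $\hat x\in\Sigma$ and all $u_0$. Following [1], it has *linear rate* $r<1$ on $\mathcal A$ if
$$\|u_{n+1}-\hat x\|\le r\|u_n-\hat x\| \tag{5}$$
for all $A\in\mathcal A$, $\hat x\in\Sigma$, $u_0\in\mathbb R^N$ and $n\ge0$. We optimize both the rate and the size of the family.

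### 1.3. Contributions

- In Section 2.1, we introduce a constant $\alpha(\Sigma,\mathcal A)$. At standard step sizes, no denoiser and no method of averaged directions does better than $r^2=e^{-6\alpha}$, and a continuous denoiser achieves $r^2\le e^{-\alpha/4}$ (Theorem 2.1).

- In Section 2.2, we identify for each model the exact restricted isometry threshold for linear rates. Continuous denoisers reach it. No one-step method and no convex regularizer goes beyond it (Theorem 2.2).

- In Section 2.3, we give an explicit, nearly nonexpansive denoiser for every model. It has a dimension-free rate and is stable to noise when $\delta<1/3$ (Theorem 2.3).

- In Section 3, we show that the condition $\delta\beta<1$ is sharp for every projection, and we find the optimal continuous projection for sparse and low-rank models (Theorem 3.1). Its constant $\sqrt{k+1}$ is a lower bound in every dictionary of rank above $k$ (Theorem 3.2). For thresholding rules and symmetric projections, continuity forces a quadratic number of measurements (Theorem 3.3).

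### 1.4. Related work

Optimal convex regularizers for a given model are studied in [2]. Recovery guarantees for plug-and-play methods give sufficient conditions on a given denoiser [1, 4, 6]. Networks have been trained to be nonexpansive [7], to be proximal maps of weakly convex functions [8], or to imitate orthogonal projections [5]. We know of no earlier characterization of the models and operator families for which a successful denoiser exists. Our proof uses the ball-intersection argument behind Kirszbraun's theorem and a partition of unity as in Michael's selection theorem.

For the orthogonal projection onto a general model, linear convergence is due to Blumensath [9], and to Golbabaee and Davies [10] in the range $\delta<1/3$. Theorem 2.3 reaches the same range with a Lipschitz map, by applying their three-point argument to random points of the model. Its regularizer is the quadratic envelope [11] of the indicator function of $\Sigma$. For sparse models, the stationary points of such envelopes are studied in [12].

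Topological obstructions to continuous near-best approximation are classical; see for instance [15]. The closest result to Section 3 is due to Liu and Barber [16]. By a topological argument on the sphere, they show that continuous thresholding operators have relative concavity at least one, which rules out their guarantee on objective values. The lower bound in Theorem 3.1 starts from an argument of the same kind. Soft thresholding at an order statistic appears in the theory of nonlinear widths [17] and in adaptive thresholding algorithms [18]. What we add is the exact optimal constant, its extension to dictionaries, and a necessary condition on each individual matrix. That condition is Tropp's exact recovery condition for matching pursuit [19].

### 1.5. Notation, definitions and preliminaries

The norm $\|\cdot\|$ is Euclidean on signals and spectral on operators. We write $\Sigma_k$ for the $k$-sparse vectors, $\mathbb R^S$ for the vectors supported on $S$, and $\beta_\Sigma(P)\in[0,\infty]$ for the best constant in (2).

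**Definition 1.1.** For $\delta\in(0,1)$, the class $\mathcal A_\delta$ consists of all matrices such that
$$(1-\delta)\|v\|^2\le\|Av\|^2\le(1+\delta)\|v\|^2\qquad(v\in\Sigma-\Sigma).$$
We write $\delta_j(A)$ for the best such constant over $v\in\Sigma_j$.

This is the classical restricted isometry property. The hypothesis of [1], namely $\|(I-\mu A^TA)v\|\le\delta\|v\|$ on secants, is stronger. For sparse models it forces $m\ge(1-\delta^2)N$, as one sees by summing its square over the canonical basis.

We use the following identities. If $p_i\ge0$, $\sum_i p_i=1$, $\bar x=\sum_ip_ix_i$ and $V=\sum_ip_i\|x_i-\bar x\|^2$, then for every $w$,
$$\sum_ip_i\|w-x_i\|^2=\|w-\bar x\|^2+V,\qquad \sum_{i,j}p_ip_j\|x_i-x_j\|^2=2V. \tag{6}$$

Section 3 uses the Brouwer degree and two classical theorems.

**Extension theorem** [21, Theorem VI.4]. If $L$ is a compact metric space of dimension at most $n$, every continuous map from a closed subset of $L$ to the $n$-sphere extends continuously to $L$.

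**Mod $p$ theorem** [22, 23]. Let $F:\mathbb R^N\to\mathbb R^N$ be continuous, let $p$ be prime, and let $U$ be an open ball containing all fixed points of the iterate $F^p$. Then $\deg(I-F^p,U)\equiv\deg(I-F,U)\pmod p$.

## 2. On optimal low-dimensional recovery with a denoiser

### 2.1. The optimal rate

**Definition 2.1.** A *configuration* is a finite list of weights $p_i>0$ summing to one, points $x_i\in\Sigma$ that are not all equal, and operators $A_i\in\mathcal A$. With $\bar x=\sum_ip_ix_i$, set
$$\alpha(\Sigma,\mathcal A)=\inf\frac{\sum_ip_i\|A_i(\bar x-x_i)\|^2}{\sum_ip_i\|\bar x-x_i\|^2},$$
where the infimum is over all configurations. A configuration is *blind* if its numerator vanishes.

For a single operator, (6) shows that $\alpha$ is the infimum of $\|Av\|^2/\|v\|^2$ over nonzero secants. For a family it can be smaller, because each point has its own operator.

In the next theorem, the step size is absorbed into the operators.

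**Theorem 2.1 (Optimal linear rate).** *Let $\mu=1$, suppose $\|A\|^2\le1/2$ for all $A\in\mathcal A$, and let $\alpha=\alpha(\Sigma,\mathcal A)$.*

1. *If $\alpha>0$, there is a continuous denoiser for which (3) has a linear rate with $r^2=1-\alpha/4$.*
2. *If (3) or (4) has linear rate $r$, with any map $D$ or $g$, then $r^2\ge e^{-6\alpha}$.*

*Proof of item 1.* Note that $\alpha\le1/2$.

**A value at each point.** Fix $z\in\mathbb R^N$. We claim that some $w$ satisfies
$$\|w-x\|^2\le(1-\tfrac\alpha2)\|z-x\|^2+\|A(z-x)\|^2\qquad(x\in\Sigma,\ A\in\mathcal A). \tag{7}$$
Each constraint defines a compact ball, so it is enough to treat finitely many pairs $(x_i,A_i)$. Call the right-hand sides $\rho_i^2$. By the minimax theorem and (6),
$$\min_{w\in\operatorname{conv}\{x_i\}}\ \max_i\big(\|w-x_i\|^2-\rho_i^2\big)=\max_p\Big(V-\sum_ip_i\rho_i^2\Big).$$
Fix a probability vector $p$ and put $t=\|z-\bar x\|$. Since $\|A_i\|^2\le1/2$,
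$$\alpha V\le\sum_ip_i\|A_i(\bar x-x_i)\|^2\le2\sum_ip_i\|A_i(z-x_i)\|^2+t^2 .$$
Therefore
$$\sum_ip_i\rho_i^2\ge(1-\tfrac\alpha2)(V+t^2)+\tfrac12(\alpha V-t^2)\ge V,$$
which proves the claim.

**A continuous choice.** Let $c=\alpha/4$ and define the norms $\|e\|_A^2=(1-c)\|e\|^2+\|Ae\|^2$. They satisfy $\|e\|_A\le\sqrt2\|e\|$. Call $w$ *admissible at $z$* if $\|w-x\|\le\|z-x\|_A$ for all $x\in\Sigma$ and $A\in\mathcal A$. The admissible points form a convex set.

Let $d=\operatorname{dist}(z,\Sigma)>0$ and let $w$ satisfy (7). Then $\|w-x\|^2\le\|z-x\|_A^2-c\|z-x\|^2$, so
$$\|w-x\|\le\|z-x\|_A-\frac{cd}{2\sqrt2}.$$
Hence $w$ is admissible at every point of the open ball with centre $z$ and radius $cd/4$.

These balls cover $\mathbb R^N\setminus\Sigma$. Averaging the corresponding points $w$ with a subordinate partition of unity gives a continuous map $D$ on this open set. Put $D(x)=x$ on $\Sigma$. Then
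$$\|D(z)-x\|\le\|z-x\|_A\qquad(z\in\mathbb R^N,\ x\in\Sigma,\ A\in\mathcal A). \tag{8}$$
This inequality also gives continuity at the points of $\Sigma$.

**The rate.** Let $B=A^TA$ and $h=u_n-\hat x$. The argument of $D$ in (3) is $\hat x+(I-B)h$. By (8),
$$\|u_{n+1}-\hat x\|^2\le\big\langle(I-B)^2((1-c)I+B)h,\,h\big\rangle .$$
For each eigenvalue $b\in[0,1]$ of $B$,
$$(1-b)^2(1-c+b)\le(1-c)(1-b)^2(1+2b)\le1-c .$$

*Proof of item 2.* Take a configuration. Put $e_i=\bar x-x_i$ and $B_i=A_i^TA_i$, and let $a$ be its ratio in Definition 2.1.

For (3), run the problem $(A_i,x_i)$ from $x_i+(I-B_i)^{-1}e_i$. The gradient step leads to $\bar x$ for every $i$. Since $(1-b)^{-2}\le1+6b$ on $[0,\frac12]$,
$$V\le\sum_ip_i\|D(\bar x)-x_i\|^2\le r^2\sum_ip_i\|(I-B_i)^{-1}e_i\|^2\le r^2(1+6a)V .$$

For (4), run every problem from $\bar x$. The new errors are $e_i^+=e_i-B_ie_i-g(\bar x)$. Since $\sum_ip_ie_i=0$,
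$$(1-a)V=\sum_ip_i\langle e_i^+,e_i\rangle\le rV .$$
As $a\le1/2$, both cases give $r^2\ge e^{-6a}$. Now let $a$ tend to $\alpha$. ∎

Thus GPGD with a continuous denoiser is as good as any method of averaged directions, up to a factor $24$ in the exponent of the rate. Inequality (8) replaces (2) as the property to ask of a denoiser. It allows the denoiser to increase the errors that the measurements see, and requires it to reduce the others.

### 2.2. The restricted isometry threshold of a model

We first show that $\alpha$ can vanish only near a blind configuration. Let $\mathcal A^\eta$ be the set of matrices within distance $\eta$ of a member of $\mathcal A$.

**Lemma 2.1.** *Suppose $\|A\|\le1$ on $\mathcal A$, and let $0<\eta\le1$. If $\mathcal A^\eta$ has no blind configuration, then $\alpha(\Sigma,\mathcal A)\ge\frac12(\eta/3)^6$.*

*Proof.* If $A\in\mathcal A$, $v\ne0$ and $\|Av\|\le\eta\|v\|$, then $A(I-vv^T/\|v\|^2)$ belongs to $\mathcal A^\eta$ and annihilates $v$. For a secant $v$, this would give a blind configuration with two points. Hence $\|Av\|\ge\eta\|v\|$ on secants.

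Take a configuration, and put $\theta=\eta/3$, $e_i=\bar x-x_i$ and $d=\operatorname{dist}(\bar x,\Sigma)$. If $d=0$, the $e_i$ are secants and we are done. Otherwise, comparing $\bar x$ with a nearest point of $\Sigma$ gives
$$\|e_i\|\le d+\frac{\|A_ie_i\|+d}{\eta}\le\frac{\|A_ie_i\|+2d}{3\theta}. \tag{9}$$

Let $J=\{i:\|A_ie_i\|\le\theta d\}$. Suppose that some $x\in\operatorname{conv}\{x_i:i\in J\}$ satisfies $\|x-\bar x\|\le\theta d$. For $i\in J$ we then have $\|x-x_i\|\ge2d/3$, so
$$\|A_i(x-x_i)\|\le2\theta d\le\eta\|x-x_i\| .$$
This yields a blind configuration for $\mathcal A^\eta$, which is excluded. By separation, there is a unit vector $s$ with $\langle s,e_i\rangle\ge\theta d$ for all $i\in J$.

We claim that for every $i$,
$$\|A_ie_i\|^2+\tfrac12\theta^3d\,\langle s,e_i\rangle\ge\tfrac12\theta^6\|e_i\|^2 .$$
For $i\in J$, the left side is at least $\theta^4d^2/2$, and (9) gives $\|e_i\|\le d/\theta$. For $i\notin J$, we have $d\le\|A_ie_i\|/\theta$, and (9) gives $\|e_i\|\le\|A_ie_i\|/\theta^2$. The left side is then at least $\|A_ie_i\|^2/2\ge\theta^4\|e_i\|^2/2$.

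Averaging the claim with the weights $p_i$ removes the term in $s$ and proves the lemma. ∎

**Definition 2.2.** Let $\delta^\star(\Sigma)$ be the infimum of the $\delta$ for which $\mathcal A_\delta$ has a blind configuration. Set $\delta^\star(\Sigma)=1$ if there is no such $\delta$.

We assume below that the secants span $\mathbb R^N$. Otherwise, one works in the affine hull of $\Sigma$.

**Theorem 2.2 (Exact threshold).**

1. *If $\delta<\delta^\star(\Sigma)$, then (3) has a linear rate on $\mathcal A_\delta$ for some continuous denoiser and some step size.*
2. *If $\delta>\delta^\star(\Sigma)$, no one-step method has a linear rate on $\mathcal A_\delta$. Moreover, no convex function has $\hat x$ as its unique minimizer on $\{x:Ax=A\hat x\}$ for all $\hat x\in\Sigma$ and $A\in\mathcal A_\delta$.*
3. *Every model has $\delta^\star(\Sigma)\ge1/3$, and this constant is best possible.*
4. *We have $\delta^\star(\Sigma_k)\ge1/\sqrt2$, and $\delta^\star(\Sigma_k)\to1/\sqrt2$ as $k\to\infty$ with $N\ge4k$.*

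*Proof.* **Item 1.** The class $\mathcal A_\delta$ is bounded, because the secants span. For $\delta<\delta'<\delta^\star$, some $\eta$-neighbourhood of $\mathcal A_\delta$ lies in $\mathcal A_{\delta'}$, and so has no blind configuration. Apply Lemma 2.1 and Theorem 2.1 to $\sqrt\mu\,\mathcal A_\delta$ with $\mu$ small.

**Item 2.** Take a blind configuration and run every problem $(A_i,x_i)$ from $\bar x$. All gradients vanish, so the next iterate is the same point $w=T(\bar x,0)$ in each problem. By (6), $\sum_ip_i\|w-x_i\|^2\ge V$, which contradicts (5).

Next, $\bar x$ is a convex combination of those $x_i$ that differ from it. A convex function is therefore at least as large at one of these $x_i$ as at $\bar x$, while $A_i\bar x=A_ix_i$.

**Item 3.** Apply (6) to the points $A_ix_j$, with $i$ fixed. For any configuration in $\mathcal A_\delta$, this gives
$$\begin{aligned}\|A_i(\bar x-x_i)\|^2&=\sum_jp_j\|A_i(x_j-x_i)\|^2-\tfrac12\sum_{j,l}p_jp_l\|A_i(x_j-x_l)\|^2\\&\ge(1-\delta)\big(\|\bar x-x_i\|^2+V\big)-(1+\delta)V.\end{aligned}$$
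Averaging over $i$ yields $\alpha(\Sigma,\mathcal A_\delta)\ge1-3\delta$. Hence $\delta^\star\ge1/3$.

For sharpness, let $\Sigma$ be the $M\ge3$ vertices of a regular simplex, with equal weights. Let $A_i$ be the orthogonal projector onto $(\bar x-x_i)^\perp$. On secants, $\|A_iv\|^2/\|v\|^2$ lies in $[a,1]$ with $a=(M-2)/(2M-2)$. After rescaling, this is a blind configuration with $\delta=(1-a)/(1+a)$, which tends to $1/3$.

**Item 4.** Cai and Zhang [13] proved that $\ell^1$ minimization recovers all of $\Sigma_k$ when $\delta_{2k}(A)<1/\sqrt2$. With item 2, this gives the lower bound.

For the upper bound we use kernel vectors of the type found by Davies and Gribonval [14]. Let $n=\lceil(2+\sqrt2)k\rceil$ and $q=k/n$. Take the indicator vectors of all $k$-subsets of $\{1,\dots,n\}$, with equal weights. Each $x_i-\bar x$ has $k$ entries $1-q$ and $n-k$ entries $-q$. Its squared norm is $k(1-q)$, of which the $2k$ largest entries carry $k((1-q)^2+q^2)$. The construction of item 3 now gives $a=q(1-2q)/(1-q)$. This tends to $3-2\sqrt2$, so $(1-a)/(1+a)\to1/\sqrt2$. ∎

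**Remark 2.1.** Convex regularizers can fall far below $\delta^\star$. Let $\Sigma$ be the vertex set of the box $\prod_{j\le N}[0,2^{-j}]$. Its secants satisfy $\|v\|_1\le2\|v\|$. A convex function attains its maximum over the box at a vertex $\hat x$. Let $h\in\{\pm1\}^N$ point from $\hat x$ into the box. Then recovery of $\hat x$ fails for $A=I-hh^T/N$, which belongs to $\mathcal A_{4/N}$.

### 2.3. An explicit Lipschitz denoiser for every model

The denoiser of Theorem 2.1 is not explicit, and its step size depends on $\|A\|$. Both drawbacks disappear for $\delta<1/3$ if, in place of (5), we ask for geometric decay up to a constant factor. Define
$$R(u)=\sup_{z}\big(\operatorname{dist}(z,\Sigma)^2-\|z-u\|^2\big).$$
Computing the Legendre transform twice shows that $R+\|\cdot\|^2$ is the closed convex envelope of the function equal to $\|\cdot\|^2$ on $\Sigma$ and to $+\infty$ elsewhere. In particular, $R\ge0$ and $R=0$ on $\Sigma$. Moreover, whenever $R(u)<\infty$, there are finitely-valued random points $X_j\in\Sigma$ with
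$$\mathbb EX_j\to u,\qquad\mathbb E\|X_j-\mathbb EX_j\|^2\to R(u). \tag{10}$$

For $0<\varepsilon<1$, let
$$D_\varepsilon(z)=\arg\min_u\ \|u-z\|^2+\varepsilon R(u).$$
The function $\frac12(\|\cdot\|^2+\varepsilon R)$ is closed and $(1-\varepsilon)$-strongly convex, and $D_\varepsilon$ is the gradient of its conjugate. Hence $D_\varepsilon$ is $(1-\varepsilon)^{-1}$-Lipschitz.

**Theorem 2.3 (Linear recovery with a nearly nonexpansive denoiser).** *Let $\delta<1/3$, $A\in\mathcal A_\delta$, $\hat x\in\Sigma$ and $y=A\hat x+\xi$. Set*
$$\mu=\frac{\varepsilon}{1+\delta},\qquad\gamma=2\delta\mu,\qquad r^2=\frac{1-\varepsilon+\gamma}{1-\gamma}<1 .$$
*For any $z_0$, the iterates (3) with $D=D_\varepsilon$ and $u_0=D_\varepsilon(z_0)$ satisfy*
$$\|u_n-\hat x\|\le\sqrt8\,r^n\|z_0-\hat x\|+\frac{4\sqrt\varepsilon}{1-r}\|\xi\| .$$

*Proof.* The hypothesis $\delta<1/3$ means that $\gamma<\varepsilon/2$. Write $h_n=u_n-\hat x$, $R_n=R(u_n)$ and
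$$W_n=\|h_n\|^2+R_n,\qquad\Phi_n=(1-\gamma)\|h_n\|^2+(\varepsilon-\gamma)R_n .$$
Let $z_n$ be the point to which $D_\varepsilon$ is applied to produce $u_n$. Compare the strongly convex objective at its minimizer $u_n$ and at $\hat x$. This gives
$$(2-\varepsilon)\|h_n\|^2+\varepsilon R_n\le2\langle h_n,z_n-\hat x\rangle . \tag{11}$$

Let $Q=\varepsilon I-\mu A^TA$. Its quadratic form satisfies $0\le Q[v]\le\gamma\|v\|^2$ on secants. For $x,x'\in\Sigma$, it follows that
$$2\langle Q(x-\hat x),x'-\hat x\rangle=Q[x-\hat x]+Q[x'-\hat x]-Q[x-x']\le\gamma\big(\|x-\hat x\|^2+\|x'-\hat x\|^2\big).$$
Average this over independent random points as in (10), and pass to the limit. We obtain
$$2\langle Qh_n,h_{n+1}\rangle\le\gamma(W_n+W_{n+1}).$$
In the same way, Jensen's inequality gives $\|Ah_{n+1}\|^2\le(1+\delta)W_{n+1}$.

Now $z_{n+1}-\hat x=(1-\varepsilon)h_n+Qh_n+\mu A^T\xi$. Insert this in (11), and use $2\langle h_n,h_{n+1}\rangle\le\|h_n\|^2+\|h_{n+1}\|^2$. The result is
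$$\Phi_{n+1}\le(1-\varepsilon+\gamma)\|h_n\|^2+\gamma R_n+2\varepsilon\|\xi\|\sqrt{W_{n+1}} .$$
We have $\gamma\le r^2(\varepsilon-\gamma)$, because
$$(1-\varepsilon+\gamma)(\varepsilon-\gamma)-\gamma(1-\gamma)=(\varepsilon-2\gamma)(1-\varepsilon)\ge0 .$$
Also $W_{n+1}\le2\Phi_{n+1}/\varepsilon$. Hence $\Phi_{n+1}\le r^2\Phi_n+\sqrt{8\varepsilon}\,\|\xi\|\sqrt{\Phi_{n+1}}$, and so
$$\sqrt{\Phi_{n+1}}\le r\sqrt{\Phi_n}+\sqrt{8\varepsilon}\,\|\xi\| .$$

Finally, (11) gives $\|h_0\|\le2\|z_0-\hat x\|$, and then $\Phi_0\le4\|z_0-\hat x\|^2$. Since $\|h_n\|^2\le2\Phi_n$, the theorem follows. ∎

The critical points of $\|Au-y\|^2+(1+\delta)R(u)$ are fixed points of this iteration. In the noiseless case, $\hat x$ is therefore the *only* critical point, for every closed model.

The Lipschitz constant cannot be lowered to one. The fixed points of a nonexpansive map form a convex set, so the only nonexpansive map that fixes $\Sigma_k$ is the identity.

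## 3. On optimal continuous projections

The constructions of Section 2 rely on averaging, which is no longer possible when the values must lie in $\Sigma$. We now measure the loss.

### 3.1. The restricted Lipschitz condition is sharp

**Lemma 3.1.** *Let $P$ be any map, $\hat x\in\Sigma$ and $u=P(z)\ne\hat x$. Suppose $\|z-\hat x\|\le\delta\|u-\hat x\|$ with $\delta<1$. Then there is a matrix $A$ with $\|A^TA-I\|\le\delta$ for which $u$ is a fixed point of (3) with $D=P$ and $\mu=1$.*

*Proof.* A suitable multiple of a reflection is a symmetric matrix $M$ with $\|M\|\le\delta$ and $M(u-\hat x)=z-\hat x$. Take $A=(I-M)^{1/2}$. Then $u-A^TA(u-\hat x)=z$. ∎

Consequently, uniform recovery fails for some matrix with isometry constant at most $\delta$ whenever $\delta\beta_\Sigma(P)>1$. This holds for both notions of isometry constant in Section 1.5. The recovery condition of [1] is therefore sharp for every model and every projection.

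### 3.2. The optimal continuous projection for sparse and low-rank recovery

We allow the output to have sparsity $s\ge k$. Let $\mathrm{ST}_s(z)$ be the soft thresholding of $z$ at the level of its $(s+1)$-th largest modulus. This is a continuous map into $\Sigma_s$.

**Theorem 3.1 (Optimal continuous projection).** *Let $1\le k\le s<N$. Among continuous maps $P:\mathbb R^N\to\Sigma_s$,*
$$\min_P\beta_{\Sigma_k}(P)=\beta_{k,s}:=\sqrt{\frac{s+1}{s+1-k}},$$
*and $\mathrm{ST}_s$ attains the minimum.*

*With $\mu=1$, some continuous map into $\Sigma_s$ recovers $\Sigma_k$ uniformly from every $A$ with $\delta_{2s+k+1}(A)\le\delta$ if and only if $\delta<1/\beta_{k,s}$.*

*The same holds for $n_1\times n_2$ matrices with $s<\min(n_1,n_2)$, with rank in place of sparsity and singular values in place of moduli.*

*Proof.* **Lower bound.** Let $E$ be the span of the first $s+1$ coordinates. For matrices, let $E$ be the top-left block of size $s+1$. Let $\Pi_E$ be the orthogonal projector onto $E$. The map $\Pi_EP$ takes its values in $E\cap\Sigma_s$, which misses some direction of $E$.

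There is a unit vector $z\in E$ with $\Pi_EP(z)=-tz$ for some $t\ge0$. Otherwise, the segment from $z$ to $\Pi_EP(z)$ would always avoid the origin. The identity of the unit sphere of $E$ would then be homotopic to a map that is not onto, which is impossible.

Let $z_k\in E$ be a best approximation of $z$ in $\Sigma_k$. Put $a=\|z_k\|^2\ge k/(s+1)$ and $x=z_k/a$. Then $\langle z,x\rangle=1$ and $\|x\|^2=1/a$, so
$$\|z-x\|^2=(1-a)\|x\|^2,\qquad\|P(z)-x\|\ge\|tz+x\|\ge\|x\|>0 .$$
Thus $\|z-x\|\le\|P(z)-x\|/\beta_{k,s}$. This bounds $\beta_{\Sigma_k}(P)$ from below. With Lemma 3.1, it also proves failure at $\delta=1/\beta_{k,s}$.

**Upper bound.** Let $x\in\Sigma_k$ and $u=\mathrm{ST}_s(z)$, with threshold $\lambda$. Put $h=u-x$ and $w=z-u$. Write $\|\cdot\|_1$ for the $\ell^1$ norm or the nuclear norm. We have $\langle w,u\rangle=\lambda\|u\|_1$ and $\langle w,x\rangle\le\lambda\|x\|_1$. Since $\|\cdot\|_1$ has a subgradient of length at most $\sqrt k$ at $x$,
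$$\langle w,h\rangle\ge\lambda(\|u\|_1-\|x\|_1)\ge-\lambda\sqrt k\,\|h\| .$$

Let $\Pi$ project onto the coordinates that are among the $s+1$ largest of $z$ or in the support of $x$. For matrices, let $\Pi$ project each column onto the span of the first $s+1$ left singular vectors of $z$ and the columns of $x$. Then $\Pi h=h$ and $\|\Pi w\|^2\ge(s+1)\lambda^2$. Hence
$$\|\Pi(z-x)\|^2\ge\|h\|^2-2\lambda\sqrt k\,\|h\|+(s+1)\lambda^2\ge\Big(1-\frac k{s+1}\Big)\|h\|^2 . \tag{12}$$
This proves $\beta_{\Sigma_k}(\mathrm{ST}_s)\le\beta_{k,s}$.

In (3), we have $z-\hat x=(I-A^TA)(u_n-\hat x)$. For $n\ge1$, the range of $\Pi$ and the vector $u_n-\hat x$ lie in one linear subspace contained in $\Sigma_{2s+k+1}$. The compression of $I-A^TA$ to this subspace has norm at most $\delta$. By (12), $\|u_{n+1}-\hat x\|\le\delta\beta_{k,s}\|u_n-\hat x\|$. ∎

For projections ($s=k$), the optimal constant is $\sqrt{k+1}$ and the threshold is $1/\sqrt{k+1}$. On vectors, $\mathrm{ST}_k$ is piecewise linear, and each Jacobian has the nonzero block $[\,I_k\ \ \sigma\,]$ with $\sigma\in\{\pm1\}^k$. Its *global* Lipschitz constant is therefore also $\sqrt{k+1}$. For continuous sparse projections, restricting the Lipschitz condition does not improve the optimal constant.

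### 3.3. Sparsity in an arbitrary dictionary

**Theorem 3.2.** *Let $\Sigma$ be a finite union of subspaces of dimension at most $k$, with $k\ge1$. Let $v_0,\dots,v_k$ be linearly independent, and suppose that each $H_i=\operatorname{span}\{v_j:j\ne i\}$ lies in $\Sigma$. Then every continuous projection $P$ onto $\Sigma$ satisfies*
$$\beta_\Sigma(P)^2\ge\sum_{i=0}^k\frac{\|v_i\|^2}{\operatorname{dist}(v_i,H_i)^2}\ge k+1 .$$

*Proof.* We may assume that $\beta_\Sigma(P)<\infty$, so that $P$ fixes $\Sigma$. Scale the $v_i$ so that $\operatorname{dist}(v_i,H_i)=1$. As in Bang's lemma, choose their signs to maximize the norm of $w=\sum_iv_i$. Averaging over signs gives $\|w\|^2\ge\sum_i\|v_i\|^2$. Flipping one sign shows that $\langle w,v_i\rangle\ge\|v_i\|^2>0$.

Let $\Delta=\operatorname{conv}\{v_i\}$, whose relative boundary $\partial\Delta$ lies in $\Sigma$. We claim that $P$ vanishes somewhere in $\Delta$. Let $\pi(x)=x/\|x\|$ and $L=\pi(\Sigma\setminus\{0\})$. The compact set $L$ has dimension $k-1$, and $\pi$ embeds the $(k-1)$-sphere $\partial\Delta$ in it. By the extension theorem, the inverse of this embedding extends to a continuous map $\psi:L\to\partial\Delta$. If $P$ had no zero in $\Delta$, then $\psi\circ\pi\circ P$ would retract $\Delta$ onto its boundary. This proves the claim.

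Let $z=\sum_ic_iv_i\in\Delta$ satisfy $P(z)=0$, and let $c_j$ be its smallest coefficient. As $z\notin\Sigma$, we have $c_j=\operatorname{dist}(z,H_j)>0$. Moreover $\langle z,w\rangle\ge c_j\|w\|^2$, so $\|z\|\ge c_j\|w\|>c_j$.

The orthogonal projection $z'$ of $z$ onto $H_j$ is therefore nonzero. Put $x=(\|z\|^2/\|z'\|^2)z'\in\Sigma$. Then
$$\frac{\|P(z)-x\|}{\|z-x\|}=\frac{\|x\|}{\|z-x\|}=\frac{\|z\|}{c_j}\ge\|w\| . \qquad ∎$$

**Remark 3.1.** No step size removes this obstruction. Lemma 3.1 gives $A$ with $\|A^TA-I\|\le1/\|w\|$ and $A^TAx=z$. For $\hat x=x/\mu$, the iterations started at $0$ never move.

**Remark 3.2.** Consider zero-mean piecewise-constant signals of length $N$ with at most $k$ jumps, where $k+1\le N/2$. Take for $v_i$ the centred unit steps at $k+1$ consecutive positions in $[N/4,3N/4]$. Then $\|v_i\|^2\ge3N/16$, and neighbouring steps are within distance one of each other. Every continuous projection onto this model has
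$$\beta\ge\tfrac14\sqrt{3(k+1)N},$$
although the orthogonal projection has $\beta\le2$.

### 3.4. A quadratic lower bound for each measurement matrix

So far, the bad matrix was square and was chosen after the projection. The next result concerns a matrix fixed in advance.

A map $P:\mathbb R^N\to\Sigma_k$ is a *thresholding rule* if $P(z)_i=0$ whenever at least $k$ coordinates of $z$ have modulus larger than $|z_i|$. It is *symmetric* if it commutes with signed permutations of the coordinates. Neither notion restricts the size of $P(z)$.

**Theorem 3.3 (Continuity costs a square).** *Let $N\ge2k$, and let $P:\mathbb R^N\to\Sigma_k$ be continuous and either symmetric or a thresholding rule. Suppose that (3), with $D=P$ and some $\mu>0$, recovers $\Sigma_k$ uniformly from $A$. Then the column submatrices $A_S$ with $|S|=k$ are injective, and the columns $a_j$ satisfy*
$$\|(A_S^TA_S)^{-1}A_S^Ta_j\|_1<1\qquad(|S|=k,\ j\notin S). \tag{13}$$
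*If moreover $\delta_k(A)\le\delta<1$, then*
$$m\ge\frac1{44}\Big(\frac{1-\delta}{1+\delta}\Big)^2\min(N,k^2). \tag{14}$$

We need two lemmas. The first is a standard consequence of the mod $p$ theorem.

**Lemma 3.2.** *Let $F:\mathbb R^N\to\mathbb R^N$ be continuous, and suppose that all its orbits converge to $0$. Then $\deg(I-F,U)\ne0$, where $U$ is the open unit ball.*

*Proof.* Let $K$ be compact. By continuity and compactness, there is an integer $n(K)$ such that every orbit starting in $K$ visits $U$ at some time between $1$ and $n(K)$. Hence an orbit that has visited $U$ stays in the compact set $C=\bigcup_{0\le n\le n(\overline U)}F^n(\overline U)$.

Take a closed ball $K$ whose interior contains $C$, and a prime $p>n(K)$. Then $F^p(K)\subset C$, so $\deg(I-F^p,\operatorname{int}K)=1$. The only fixed point of $F^p$ is $0$. The mod $p$ theorem now gives $\deg(I-F,U)\equiv1\pmod p$. ∎

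**Lemma 3.3.** *If $N\ge2k$, $\delta_k(A)\le\delta<1$ and (13) holds, then (14) holds.*

*Proof.* Put $B=A^TA$ and $L=1+\delta$. For $b=B_{Sj}$, condition (13) gives
$$\|b\|^2/L\le b^TB_{SS}^{-1}b\le\|b\|_\infty .$$
Let $b_1\ge b_2\ge\cdots$ be the moduli of the off-diagonal entries of column $j$ of $B$. Taking $k$ consecutive ones, we get $\sum_{i=t}^{t+k-1}b_i^2\le Lb_t$ for $t\le k$.

We show by induction that $b_n\le4L/n$ for $n\le k$. First, $b_1\le L$. For $2\le n\le k$, put $t=\lfloor n/2\rfloor$. Then
$$(n-t+1)b_n^2\le Lb_t\le4L^2/t,$$
and $t(n-t+1)\ge n^2/4$. This completes the induction.

Thus $b_n\le4L/\min(n,k)$ for all $n$, and each column of $B$ has squared norm at most $L^2(28+16N/k^2)$. The trace inequality behind the Welch bound gives
$$m\ge\operatorname{rank}B\ge\frac{(\operatorname{tr}B)^2}{\|B\|_F^2}\ge\frac{(1-\delta)^2N}{L^2(28+16N/k^2)},$$
which implies (14). ∎

*Proof of Theorem 3.3.* Let $B=\mu A^TA$ and $F_{\hat x}(u)=P(u+B(\hat x-u))$. Uniform recovery and continuity imply that $\hat x$ is the unique fixed point of $F_{\hat x}$, for each $\hat x\in\Sigma_k$. In particular, $P$ fixes $\Sigma_k$.

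Fix $S$ with $|S|=k$. Any $h\in\mathbb R^S\cap\ker A$ is a fixed point of $F_0$, so $h=0$. Hence $B_{SS}$ is positive definite.

Suppose that (13) fails for $S$. Then there are $j\notin S$ and $\sigma\in\{\pm1\}^S$ with
$$\rho:=B_{jS}B_{SS}^{-1}\sigma\ge1 .$$
We let the unknown depend on the iterate, in such a way that the argument of $P$ always has $k$ tied coordinates. For $\lambda\ge0$ and $u\in\mathbb R^N$, define
$$\hat x_\lambda(u)=B_{SS}^{-1}\big(\lambda\sigma+(Bu-u)_S\big)\in\mathbb R^S,\qquad z_\lambda(u)=u+B(\hat x_\lambda(u)-u),$$
and put $G_\lambda(u)=P(z_\lambda(u))$. By construction, $z_\lambda(u)_S=\lambda\sigma$.

A fixed point $u$ of $G_\lambda$ is a fixed point of $F_{\hat x_\lambda(u)}$. It therefore equals $\hat x_\lambda(u)$, and hence also $z_\lambda(u)$. In particular,
$$G_\lambda(u)=u\quad\Longrightarrow\quad u_S=\lambda\sigma . \tag{15}$$

**The degree of $G_0$.** Consider the homotopy $u\mapsto F_{\theta\hat x_0(u)}(u)$, for $\theta\in[0,1]$. A fixed point satisfies $u=\theta\hat x_0(u)$. It lies in $\mathbb R^S$ and solves $(1-\theta)u+\theta B_{SS}^{-1}u=0$, so it is zero. By homotopy invariance and Lemma 3.2,
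$$\deg(I-G_0,U)=\deg(I-F_0,U)\ne0 .$$
Consequently, if continuous maps $\tilde G_\lambda$ converge to $G_0$ uniformly on $\overline U$ as $\lambda\to0$, then $\tilde G_\lambda$ has a fixed point for small $\lambda>0$. In each of the two cases, we construct such maps whose fixed points contradict (15).

**Thresholding rules.** By continuity, $P(z)_i=0$ as soon as $k$ other coordinates have modulus *at least* $|z_i|$. Suppose that $z_S=\lambda\sigma$. If $\|z_{S^c}\|_\infty\ge\lambda$, then $P(z)_S=0$. Otherwise $P(z)_{S^c}=0$.

Let $\tilde G_\lambda$ be $G_\lambda$ with its coordinates in $S$ set to zero. Then $\tilde G_\lambda\to\tilde G_0=G_0$. Let $u$ be a fixed point of $\tilde G_\lambda$ with $\lambda>0$.

Suppose that $G_\lambda(u)_S\ne0$. Then $G_\lambda(u)_{S^c}=0$, so $u=0$. But $z_\lambda(0)_j=\lambda\rho\ge\lambda$, which forces $G_\lambda(0)_S=0$, a contradiction. Hence $G_\lambda(u)=u$ and $u_S=0$. This contradicts (15).

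**Symmetric projections.** The vector $P(z)$ is fixed by every signed permutation that fixes $z$. Hence $G_\lambda(u)_S=c_\lambda(u)\sigma$ for a scalar $c_\lambda(u)$ that is continuous in $(\lambda,u)$, and $c_0=0$. If $c_\lambda(u)\ne0$, sparsity forces $G_\lambda(u)=c_\lambda(u)\sigma$.

Put $t=(1-1/\rho)\lambda$, so that $0\le t<\lambda$ when $\lambda>0$. Define
$$\tilde G_\lambda(u)=G_\lambda(u)-(c_\lambda(u)-t)_+\,\sigma .$$
Again $\tilde G_\lambda\to G_0$. Let $u$ be a fixed point of $\tilde G_\lambda$ with $\lambda>0$.

Suppose that $c_\lambda(u)>t$. Then $u=t\sigma$, and so $z_\lambda(u)_j=(\lambda-t)\rho=\lambda$. The $k+1$ coordinates of $z_\lambda(u)$ in $S\cup\{j\}$ have equal moduli. By symmetry, so do those of the $k$-sparse vector $G_\lambda(u)$, and they must vanish. This gives $c_\lambda(u)=0\le t$, a contradiction. Hence $c_\lambda(u)\le t<\lambda$ and $G_\lambda(u)=u$. This contradicts (15).

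We have proved (13), and Lemma 3.3 gives (14). ∎

### 3.5. Discussion

The bound (14) is sharp up to a logarithmic factor. A Gaussian matrix has $\delta_j\le\delta$ with high probability once $m\ge C\delta^{-2}j\log(eN/j)$ [20]. By Theorem 3.1, the symmetric thresholding rule $\mathrm{ST}_k$ then succeeds with $O(k^2\log(eN/k))$ measurements. Hard thresholding needs only $O(k\log(eN/k))$ measurements [20], and so do the continuous maps $\mathrm{ST}_{2k}$ and $D_\varepsilon$. The square appears when the map must both be continuous and take its values in the model.

Some hypothesis on $P$ is needed in Theorem 3.3, since $P$ could be tailored to $A$. Suppose that $AA^T=I$ and that $A$ is injective on $\Sigma_k$, which is possible with $m=2k$. Extend the inverse of $A$ on $\Sigma_k$ to a continuous map $\Psi:\mathbb R^m\to\mathbb R^N$. With $\mu=1$, the projection $P=\mathrm{ST}_k\circ\Psi\circ A$ recovers in one step.

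The failures in this section concern uniform guarantees. The bad fixed points may be unstable, so typical initializations may still succeed.

## 4. Conclusion

For each model and each family of operators, the constant $\alpha$ determines the optimal linear rate at standard step sizes, up to a universal factor in the exponent. Blind configurations determine the exact restricted isometry threshold. A continuous denoiser is optimal in both senses.

Requiring this denoiser to be a projection can be very costly. For sparse vectors, it lowers the threshold from about $1/\sqrt2$ to at most $1/\sqrt{k+1}$. A continuous network cannot realize an exact projection with a dimension-free restricted Lipschitz constant on the sparse, low-rank or piecewise-constant models. Inequality (8) is a target that a continuous map can meet whenever $\alpha>0$.

Several questions remain open. The lower bounds of Section 2 use the monotone notion (5), and do not cover methods whose error may increase for a while. Our construction between $1/3$ and $\delta^\star(\Sigma)$ is neither explicit nor dimension-free in rate. Finally, we do not know whether the quadratic bound holds for Gaussian matrices and *every* continuous projection chosen independently of the matrix.
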